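\documentclass[paper=a4, pagesize, english, DIV=calc]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{babel}
\addtokomafont{sectioning}{\rmfamily}
\usepackage{mathptmx,amsfonts,amssymb}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\NN{\mathbb{N}}
\newcommand\NP{\mathsf{NP}}
\newcommand\PP{\mathsf{P}}
\newcommand\Npos{\mathsf{N}}

\title{Scheduling with Partially Ordered Machines:\\
A PTAS Dichotomy and the Case of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In scheduling with hierarchical assignment restrictions, the machines are
  partially ordered, and a job may run on its home machine or on any machine
  above it. If the order is a tree, makespan minimization has a
  PTAS~\cite{Schwarz,EL}. We show how far this extends. Unless $\PP=\NP$,
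  the hierarchies that exclude a fixed finite order $Q$ as an induced
  suborder admit a PTAS exactly when $Q$ is an induced suborder of the
  four-element order $\Npos$. In particular, the PTAS is lost already at
  width two. For every fixed width we give a
  $(4/3+\epsilon)$-approximation, and from width three on, every ratio below
  $4/3$ is $\NP$-hard to achieve.
\end{abstract}

\section{Introduction}

An instance of scheduling with \emph{assignment restrictions} consists of $m$
machines and $n$ jobs, where job $j$ has a length $p_j\in\NN$ and a set $M_j$
of \emph{feasible machines}. A schedule $\sigma$ places each job $j$ on a
machine of $M_j$, and we wish to minimize the \emph{makespan}
$\max_i\sum_{\sigma(j)=i}p_j$.

Restrictions often arise because some machines can do everything that certain
others can. We therefore define a \emph{hierarchy} to be a partial order on
the machines. Every job has a \emph{home} machine, and $M_j$ consists of the
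home of $j$ and all machines above it. The \emph{width} of a hierarchy is the
largest number of pairwise incomparable machines. Suborders are always
induced, and a hierarchy is \emph{$Q$-free} if no suborder is isomorphic to
$Q$. For example, forests are the hierarchies in which no machine lies below
two incomparable ones, so they are defined by one forbidden suborder. We ask
which other orders can take its place, and what can be achieved once there is
no PTAS.

\paragraph{Related results}

For arbitrary sets $M_j$, Lenstra, Shmoys and Tardos~\cite{LST} give a
$2$-approximation and rule out ratios below $3/2$ unless $\PP=\NP$. For
hierarchies of width one, Ou, Leung and Li~\cite{OLL} give a PTAS. For trees,
the $4/3$-approximation of Huo and Leung~\cite{HL} was improved to a PTAS by
Schwarz~\cite{Schwarz} and by Epstein and Levin~\cite{EL}. Jansen, Maack and
Solis-Oba~\cite[Theorem~4]{JMS} unify these results: there is a PTAS whenever
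the bipartite incidence graph of jobs and feasible machines has bounded
rankwidth.

Schwarz asked whether a PTAS also exists when the sets $M_j$ are intervals.
Maack and Jansen~\cite{MJ} showed that it does not unless $\PP=\NP$. Maack,
Pukrop and Rodriguez Rasmussen~\cite{MPR} raised the lower bound to $9/8$ and
gave a $(2-1/24)$-approximation, which also applies to hierarchies of width
two. Both reductions confine jobs to short intervals spread along the line of
machines. This is not possible in a hierarchy of small width, where a job
that is feasible on a machine is feasible on a whole chain above it.

\paragraph{Contribution of this note.}

Let $\Npos$ be the order on $\{a,b,c,d\}$ whose only relations are $a<b$,
$c<b$ and $c<d$. Our first result classifies all forbidden suborders.

\begin{theorem}\label{thm:dichotomy}
  Let $Q$ be a nonempty finite order. If $Q$ is a suborder of $\Npos$, then
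  scheduling on $Q$-free hierarchies has a PTAS. Otherwise, it is $\NP$-hard
  to approximate within any factor below $8/7$. In particular, this lower
  bound holds for hierarchies of width two.
\end{theorem}

The positive half is a short deduction from~\cite{JMS}; our contribution is
the lower bound. The second result shows that the cost of width does not grow
beyond $4/3$.

\begin{theorem}\label{thm:width}
  For every fixed $w$ and $\epsilon>0$, scheduling on hierarchies of width at
  most $w$ has a polynomial-time $(4/3+\epsilon)$-approximation. For every
  $w\geq3$, it is $\NP$-hard to approximate within any factor below $4/3$.
\end{theorem}

The algorithm only needs a given partition of the machines into $w$ lists
such that every $M_j$ meets every list in a prefix. Hence it also covers
trees with at most $w$ leaves in which each $M_j$ is an arbitrary subtree
containing the root. The exponent of its running time depends on $w$ and
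$\epsilon$.

\section{Hardness for forbidden suborders}

As in~\cite{LST,MJ}, our reductions show that it is hard to decide whether a
small integral makespan $C$ can be attained. This excludes ratios below
$(C+1)/C$.

To \emph{block} a machine $h$, we add a job of length $C$ with home $h$.
Suppose that a schedule of makespan $C$ runs this job on a machine $u$ above
$h$. Exchanging the contents of $u$ and $h$ is feasible and increases the
number of blocking jobs that are at home. So we may assume that all of them
are. Blocked machines then serve only as homes for other jobs, and we leave
them and their blocking jobs out of all counts.

\begin{lemma}\label{lem:homes}
  Suppose the machines form two lists $A$ and $B$, every $M_j$ is the union
  of a prefix of $A$ and a prefix of $B$, every machine lies in some $M_j$,
  and no $w+1$ of the sets $M_j$ are pairwise incomparable under inclusion.
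  By adding blocked machines, we obtain an instance on a hierarchy of width
  at most $w$ that admits makespan $C$ if and only if the given one does.
\end{lemma}

\begin{proof}
  Give each job $j$ a new blocked home $h_j$ and put $S(h_j)=M_j$. For an
  original machine $i$, let $S(i)$ be the intersection of all $M_j$ that
  contain $i$. Place $u$ above $v$ if $S(u)\subsetneq S(v)$. Order machines
  with equal sets linearly, the original ones on top. The original machines
  above $h_j$ are then exactly those of $M_j$.

  Consider an antichain with at least two elements. Its sets can be sorted so
  that their $A$-parts strictly grow and their $B$-parts strictly shrink. If
  one of them is $S(i)$ with $i\in A$, it is the last one, because a later
  set would contain $i$ and hence $S(i)$. Some $M_j\supseteq S(i)$ has the
  same $B$-part as $S(i)$, and replacing $S(i)$ by it keeps the sets
  incomparable. A machine of $B$ is treated symmetrically. Thus the antichain
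  yields equally many incomparable sets $M_j$.
\end{proof}

We reduce from the following \emph{palette problem}, a layered relative of
the timetable problem of Even, Itai and Shamir~\cite{EIS}. Items are arranged
in rows $R_0,\dots,R_H$, where $R_0$ and $R_H$ are empty. For $0\leq t<H$,
\emph{step} $t$ divides $R_t$ and $R_{t+1}$ into equally many consecutive,
possibly empty pieces. The $k$-th pieces of the two rows together form a
\emph{block}, which we call even or odd according to $t$. So each item lies
in one even and one odd block. Each block $b$ has a \emph{palette}, a
multiset of $|b|$ colours from $\{1,2,3\}$. The task is to colour the items
so that every block shows exactly its palette.

\begin{lemma}\label{lem:palette}
  The palette problem is $\NP$-hard, even if any two blocks share at most one
  item.
\end{lemma}

\begin{proof}
  We give each item a \emph{type} $c\in\{1,2,3\}$ and read its colours $c$
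  and $c+1$ (modulo~$3$) as the values $0$ and $1$. A \emph{pass} is a block
  with one item of type $c$ in each of its two rows and palette $\{c,c+1\}$.
  It confines both items to these colours and negates the value. All odd
  blocks will be passes. Then every item has a value, and two blocks share at
  most one item.

  Regard the even rows as successive states of a word of typed bits. A bit
  that goes through two passes is unchanged. Other even blocks, followed by
  the passes of the odd step, perform the following operations on adjacent
  bits.
  \begin{itemize}
  \item \emph{Create.} Two new items of type $1$ with palette $\{1,2\}$
    produce bits $x$ and $1-x$, where $x$ is arbitrary.
  \item \emph{Swap.} Old items of types $c\neq d$ and new items of types
    $d,c$, with palette $\{c,c+1,d,d+1\}$, exchange two bits. Indeed, each of
    the two types has a colour that the other lacks, and this colour is used
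    exactly once.
  \item \emph{Split and merge.} One item of each type, with palette
    $\{1,2,3\}$, forces three equal values. So a bit $x$ can be replaced by
    two bits $1-x$ of the other two types, and conversely.
  \item \emph{Test.} Three old items of type $1$ with palette $\{1,1,2\}$ or
    $\{1,2,2\}$ remove three bits and require that exactly one, respectively
    two, of them equal $1$.
  \end{itemize}
  Two bits of the same type can be exchanged by splitting one, swapping twice
  and merging again. Hence we can permute the word at will; such routing by
  adjacent exchanges also appears in~\cite{MPR}. Next, split a bit $x$ of
  type $1$, split both results, and merge the two bits that are not of type
  $1$. This leaves three bits $x,1-x,x$ of type $1$.

  Now take an instance of \textsc{1-in-3-Sat} without negations, which is
  $\NP$-hard~\cite{Schaefer}. For a variable $x$ with $k\geq1$ occurrences,
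  produce $k$ bits $x$ and $k$ bits $1-x$. For each clause, test that exactly
  one of its variables and exactly two of their complements equal $1$. The
  word ends up empty, the construction has polynomial size, and a colouring
  exists if and only if the instance is satisfiable.
\end{proof}

We may assume that the colours in the even palettes have the same sum as
those in the odd palettes, since otherwise no colouring exists.

We use $C=7$. A \emph{short} job of colour $c$ has length $c$, and a
\emph{long} one has length $7-c$. Suppose there are $m$ jobs of each kind,
with total length $7m$, and the makespan is at most $7$. No two long jobs fit
together, so every machine has exactly one. Every machine is full, so it has
a short job, and hence exactly one. Therefore
\begin{equation}\label{eq:pair}
  \text{every machine has one long and one short job, of the same colour.}
\end{equation}

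Write $\mathbf{2}+\mathbf{2}$ for the union of two unrelated two-element
chains. The \emph{bowtie} consists of two incomparable elements that both lie
below two further incomparable elements.

\begin{lemma}\label{lem:three}
  Deciding whether makespan $7$ can be attained is $\NP$-hard on each of the
  following classes of hierarchies:
  \textup{(i)} those with neither a three-element chain nor a bowtie;
  \textup{(ii)} those of width at most two;
  \textup{(iii)} the $(\mathbf{2}+\mathbf{2})$-free ones.
\end{lemma}

\begin{proof}
  (i) The items are the machines. Each even block has one long job for each
  entry of its palette, and each odd block one short job. The jobs of a block
  $b$ have a common blocked home that lies below exactly the items of $b$. By
  \eqref{eq:pair}, schedules of makespan $7$ correspond to colourings. There
  is no three-element chain, and no bowtie because two blocks share at most
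  one item.

  (ii) Take the same items and jobs. Order the even blocks by step, and from
  left to right within a step; do the same for the odd blocks. Let the jobs
  of $b$ be feasible on $b$ and on all earlier blocks of the same parity. By
  \eqref{eq:pair} and induction along the two orders, a schedule of makespan
  $7$ still keeps every job in its own block, so the reduction remains
  correct. If $b$ belongs to step $t$, its feasible set consists of all rows
  before $R_t$, a prefix of $R_t$ and a prefix of $R_{t+1}$. These sets form
  two chains under inclusion. Apply Lemma~\ref{lem:homes}, with $A$ and $B$
  the concatenations of the even and of the odd rows.

  (iii) Besides the items, each even block $b$ gets $2|b|$ machines called
  \emph{sinks}. We colour them in advance with the multiset that remains when
  the palette of $b$ is removed from $|b|$ copies of $\{1,2,3\}$. List all
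  sinks, grouped by their blocks, and then all items, grouped by their odd
  blocks.

  Each item is the home of three long jobs, one of each colour. Above it lie
  the sinks up to the end of the group of its even block. Each sink has a
  short job of its colour, feasible on the list up to this sink. Each odd
  block has the short jobs of its palette, feasible on the list up to the end
  of this block. Short jobs get blocked homes below exactly these machines,
  and nothing lies above a sink. This relation is transitive. The set
  strictly above any machine is a prefix of the list, so these sets are
  nested, which excludes $\mathbf{2}+\mathbf{2}$.

  With $k$ items, there are $3k$ machines, $3k$ jobs of each kind and total
  length $21k$, so \eqref{eq:pair} applies. By induction along the list, each
  short job stays on its own sink or in its own odd block. Each item keeps
  one of its own long jobs, as no other is feasible there. By a second
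  induction, the other $2|b|$ long jobs of an even block $b$ occupy its own
  sinks, so the jobs kept in $b$ show its palette. The items are thus validly
  coloured. Conversely, every colouring gives a schedule of this form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
  Suppose $Q$ has no three-element chain or antichain. By Dilworth's theorem,
  it is covered by two chains with at most two elements each. If $|Q|\leq3$,
  it is a suborder of $\Npos$. If $Q$ consists of $a<b$ and $c<d$, the only
  possible further relations are $a<d$ and $c<b$, so $Q$ is
  $\mathbf{2}+\mathbf{2}$, $\Npos$ or the bowtie. Hence, if $Q$ is not a
  suborder of $\Npos$, one of the classes in Lemma~\ref{lem:three} is
  $Q$-free.

  If $Q$ is a suborder of $\Npos$, every $Q$-free hierarchy is $\Npos$-free.
  It is therefore built from single machines by binary series and parallel
  compositions~\cite{VTL}. Let $X$ be the machine set of a node of the
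  composition tree. All jobs with home in $X$ have the same feasible machines
  outside $X$, and every other job is feasible on all of $X$ or on none of
  it. So the cut of the incidence graph that separates $X$ and its jobs from
  the rest has rank at most $2$. Jobs with a common home have equal
  neighbourhoods and can be attached next to that home with cuts of rank $1$.
  The rankwidth is at most $2$, and the PTAS of~\cite{JMS} applies.
\end{proof}

\section{Hardness for width three}

We now prove the lower bound of Theorem~\ref{thm:width}, with $C=3$. We pass
from circuits to programs, from programs to a recurrence, and from the
recurrence to schedules.

A \emph{program} acts on one-bit registers $x_1,\dots,x_D$, initially zero.
It is a sequence of instructions, each addressing a register $z\geq2$:
\textsc{copy} sets $x_z:=x_{z-1}$; \textsc{guess} gives $x_z$ an arbitrary
value; \textsc{and} sets $x_z:=x_{z-1}\wedge x_z$; \textsc{diff} fails unless
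$x_{z-1}\neq x_z$, and then sets $x_z:=0$. Every program ends by clearing the
registers with \textsc{copy} for $z=2,\dots,D$.

\begin{lemma}\label{lem:program}
  It is $\NP$-hard to decide whether a program has a run that does not fail,
  with $D$ given in unary.
\end{lemma}

\begin{proof}
  Keep a word in consecutive registers to the right of $x_1$, with $D$
  polynomially large. Shifting a suffix to the right duplicates a letter, and
  shifting a prefix to the right deletes one. To negate $a$, duplicate it,
  overwrite the first copy by a guess $c$, duplicate $c$, apply \textsc{diff}
  to the last letter of $c,c,a$, and delete two letters. So we can insert the
  \textsc{nand} of two neighbours between them.

  We now use the standard planar crossover~\cite{McColl}. With
  $e=a\barwedge b$ denoting \textsc{nand}, we have
  $a\oplus b=(a\barwedge e)\barwedge(e\barwedge b)$, so insertions and
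  deletions turn $a,b$ into $a,a\oplus b,b$. Two more such operations give
  $a,b,a\oplus b,a,b$, from which deletions leave $b,a$. Hence we can
  evaluate any Boolean circuit on guessed inputs. We require its output $o$
  to be $1$ by applying \textsc{diff} to $o$ and $o\wedge\neg o$.
\end{proof}

\begin{lemma}\label{lem:recurrence}
  Let $D\geq1$ be given in unary, along with nonempty integer intervals
  $J_i,J'_i\subseteq[-2,2]$ for $1\leq i\leq\ell$, and put $J_i=J'_i=\{0\}$
  for all other $i\in\mathbb Z$. It is $\NP$-hard to decide whether there are
  integers $r_i$, with $r_i=0$ for $i\leq0$, such that for all $i$,
  \begin{equation}\label{eq:rec}
    r_{i-D}+r_{i-2D}-2r_i\in J_i
    \qquad\text{and}\qquad
    r_{i-1-D}+r_{i-1-2D}-2r_i\in J'_i .
  \end{equation}
\end{lemma}

\begin{proof}
  Write $r_1,r_2,\dots$ in rows of length $D$. For an entry $r$ in column
  $z$, the interval $J$ restricts $s-2r$, where $s$ is the sum of the two
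  entries above it. For $z\geq2$, the interval $J'$ does the same with $s$
  taken from column $z-1$. If $s\in\{0,1\}$, the interval $[0,1]$ forces
  $r=0$, the interval $[-1,0]$ forces $r=s$, and $[-2,1]$ allows exactly
  $r\in\{0,1\}$.

  We spend four rows on each instruction of a program. Between instructions,
  the last row holds the registers and the row before it is zero. Intervals
  that we do not specify are $[-2,2]$, which any values in $\{0,1\}$ satisfy.
  In a column that is not addressed and holds $x$, let $J$ be
  $[0,1],[-1,0],[0,1],[-1,0]$. This forces the entries $0,x,0,x$, with $s=x$
  in all four rows. In the addressed column, we use these intervals:
  \begin{center}
  \begin{tabular}{l|llll}
     & row 1 & row 2 & row 3 & row 4\\ \hline
    \textsc{copy}  & $J'=[0,1]$  & $J'=[-1,0]$ & $J'=[0,1]$ & $J=[-1,0]$\\
    \textsc{guess} & $J'=[0,1]$  & $J=[-2,1]$  & $J'=[0,1]$ & $J=[-1,0]$\\
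    \textsc{and}   & $J'=[-1,0]$ & $J=[0,1]$   & $J'=[0,1]$ & $J=[-1,0]$\\
    \textsc{diff}  & $J'=[-1,0]$ & $J=\{1\}$   & $J'=[0,1]$ & $J=[-1,0]$
  \end{tabular}
  \end{center}
  In the first two cases, row~1 receives $0$. In the last two it receives
  $x_{z-1}$, so that row~2 sees $s=x_{z-1}+x_z$. In all cases, the possible
  entries of row~2 are exactly the possible results of the instruction. Row~3
  is zero and row~4 repeats row~2. Since the program clears its registers,
  the last four rows are zero, and the sequence continues with zeros. So
  solutions correspond to runs that do not fail.
\end{proof}

Given an instance of Lemma~\ref{lem:recurrence}, we create groups of machines
$A_i,A'_i,B'_i$ for $1\leq i\leq\ell$, and $B_i$ for
$1-D\leq i\leq\ell+2D+1$. Each machine has three coordinates:
\begin{center}
\begin{tabular}{c|lll|c}
  group & $q_1$ & $q_2$ & $q_3$ & range\\ \hline
  $A_i$  & $3i+6D$   & $3i-3D$ & $3i$   & $-J'_i$\\
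  $A'_i$ & $3i+6D+3$ & $3i-3D$ & $3i+1$ & $J_i$\\
  $B_i$  & $3i$      & $3i$    & $3i$   & \\
  $B'_i$ & $3i+3$    & $3i$    & $3i+1$ & $-J_i$
\end{tabular}
\end{center}
Note that always $q_1+2q_2=3q_3$, and that $q_1>q_3$ outside the groups
$B_i$.

Each job has a length $k\in\{1,2,3\}$ and a \emph{label} $\lambda$, and is
feasible on the machines with $q_k\leq\lambda$. The jobs are contributed by
the groups, those of length $k$ with the group's $q_k$ as label. Group $B_i$
has $12$ machines and contributes $18$, $6$ and $2$ jobs of lengths $1$, $2$
and $3$. A group with range $[\alpha,\beta]$ has $\beta-\alpha$ machines and
contributes $-\alpha$, $-\alpha$ and $\beta$ jobs of these lengths.

Single contributions may be negative, but the total for each length and label
is not. For label $3i+1$ it is $\max J_i-\min J_i$. For label $3i$, the
contribution of $B_i$ is joined by at most three others for length $1$, three
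for length $2$ and one for length $3$, each at least $-2$.

All coordinates are nondecreasing along the lists
$\dots,A_i,A'_i,A_{i+1},\dots$ and $\dots,B_i,B'_i,B_{i+1},\dots$. The
feasible sets of the jobs of any one length are nested, and the unit jobs with
the largest label are feasible everywhere. So Lemma~\ref{lem:homes} applies
with $w=3$, and the next lemma completes the lower bound.

\begin{lemma}
  A schedule of makespan $3$ exists if and only if \eqref{eq:rec} has a
  solution.
\end{lemma}

\begin{proof}
  Summing the contributions group by group, we find that the total length is
  $3m$, and that $\sum_jp_j\lambda_j$ equals the sum of $3q_3$ over all
  machines. In a schedule of makespan $3$, every machine is therefore full,
  and its jobs satisfy
  \[
    \sum_j p_j\lambda_j\geq\sum_j p_jq_{p_j}\geq 3q_3 .
  \]
  Equality must hold on every machine. So each job runs on a machine whose
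  coordinate $q_{p_j}$ equals its label, and outside the groups $B_i$ each
  machine holds the lengths $\{3\}$ or $\{1,2\}$.

  Say that a group with range $[\alpha,\beta]$ has \emph{value}
  $y\in[\alpha,\beta]$ if $y-\alpha$ of its machines hold $\{1,2\}$. It then
  uses $y$ more jobs than it contributes of each of the lengths $1$ and $2$,
  and $y$ fewer of length $3$. Let $u_i,v_i,s_i$ be the values of
  $A_i,A'_i,B'_i$, taken as zero for $i\notin[1,\ell]$. Counting the jobs
  with label $3i+1$ gives $s_i=-v_i$. The jobs with label $3i$ that remain
  for $B_i$ have total length $36$, so for all $i$,
  \begin{equation}\label{eq:balance}
    (u_{i-2D}+v_{i-2D-1}-v_{i-1})+2(u_{i+D}+v_{i+D}-v_i)-3u_i=0 .
  \end{equation}
  Put $f_i=\sum_{k\leq i}(u_k+v_k)$ and $g_i=f_i-v_i$. Summing
  \eqref{eq:balance} up to $i$ yields $2f_{i+D}-g_i=2f_i-g_{i-2D}$. Hence
  $2f_i-g_{i-D}-g_{i-2D}$ has period $D$. It vanishes for $i\leq0$, so
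  \begin{equation}\label{eq:fg}
    2f_i=g_{i-D}+g_{i-2D}\qquad\text{for all $i$.}
  \end{equation}
  By induction, every $g_i$ is even. With $r_i=g_i/2$, the two expressions in
  \eqref{eq:rec} are $f_i-g_i=v_i\in J_i$ and $f_{i-1}-g_i=-u_i\in J'_i$.

  Conversely, given a solution $r$, define $v_i$ and $-u_i$ as these two
  expressions and put $s_i=-v_i$. Then $f_i=r_{i-D}+r_{i-2D}$ and $g_i=2r_i$,
  so \eqref{eq:fg} holds, and taking differences gives \eqref{eq:balance}.
  Fill the groups $A_i,A'_i,B'_i$ according to these values. This uses up the
  jobs with label $3i+1$. With label $3i$, there remain $2+u_i\geq0$ jobs of
  length $3$, between $0$ and $12$ of length $2$, and at least $12$ of length
  $1$. Their total length is $36$ by \eqref{eq:balance}. Pairing each job of
  length $2$ with a unit job, we fit them onto $B_i$.
\end{proof}

\section{Rounding and simplifying a schedule}

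We turn to the upper bound of Theorem~\ref{thm:width}. Partition the
hierarchy into $w$ chains by Dilworth's theorem. A \emph{prefix} is a set
consisting of the topmost machines of one chain. Let $1/\epsilon$ be an
integer. By binary search and scaling, it suffices to find a schedule of
makespan at most $4/3+9\epsilon$ under the assumption that a schedule
$\sigma^*$ of makespan at most $1$ exists.

A job is \emph{small} if $p_j\leq1/3$ and \emph{large} otherwise. A large job
has \emph{weight} $2$ if $p_j>2/3$ and weight $1$ otherwise. Every machine
carries weight at most $2$ in $\sigma^*$, and conversely, jobs of total weight
$2$ have total length at most $4/3$. We add dummy jobs of length $0$ and
weight $1$, feasible everywhere and counted as large, until the total weight
is $2m$. We may assume that $\sigma^*$ gives each machine weight exactly $2$.
Round the lengths of the large jobs down to multiples of $\epsilon$. Weight
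and rounded length divide them into at most $K=2/\epsilon+2$ \emph{classes}.

A \emph{plan} is any assignment of the large jobs to feasible machines. For a
prefix $P$, let $W(P)$ and $V(P)$ be the weight and the rounded length that
the plan puts on $P$. Let $V^*(P)$ be the rounded length of the large jobs
that $\sigma^*$ puts there.

We guess a \emph{budget} $\beta$ with
$V^*(P)\leq\beta(P)\leq V^*(P)+3\epsilon|P|$ for all $P$. To see that
polynomially many guesses suffice, let $t$ be the least power of $1+\epsilon$
with $t\geq|P|$. Extend $P$ to $\lfloor t\rfloor$ machines, or to the end of
its chain, and let $\beta(P)$ be the value of $V^*$ there, rounded up to a
multiple of $\epsilon t$. This budget is described by
$O(w\epsilon^{-1}\log(2m))$ numbers with $1/\epsilon+1$ possible values each.

Call a plan \emph{$\eta$-good} if every prefix $P$ satisfies
\begin{equation}\label{eq:good}
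  (2-\eta)|P|\leq W(P)\leq2|P|
  \qquad\text{and}\qquad
  V(P)\leq\beta(P)+\eta|P| .
\end{equation}

\begin{lemma}\label{lem:finish}
  For a correct budget, a $2\epsilon$-good plan can be turned in polynomial
  time into a schedule of makespan at most $4/3+9\epsilon$.
\end{lemma}

\begin{proof}
  As the total weight is $2m$, we have $W(P)=2|P|$ when $P$ is a whole chain.
  Go through each chain from the bottom. On each machine, keep jobs of weight
  exactly $2$ and push the rest upwards. The weight pushed into a prefix $P$
  is $2|P|-W(P)$, which lies between $0$ and $2\epsilon|P|$. So weight at
  least $2$ is always available, and nothing is left at the top. Each machine
  now has load at most $4/3$. The rounding hides at most $2\epsilon$ per
  machine, so the true load of $P$ is at most
  $V(P)+4\epsilon|P|\leq V^*(P)+9\epsilon|P|$.

  Give a machine with load $y$ the capacity $\max\{0,1+9\epsilon-y\}$. The
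  capacity of $P$ is at least $|P|-V^*(P)$, and hence at least the length of
  the small jobs that $\sigma^*$ puts on $P$. The feasible machines of any
  set of small jobs form a disjoint union of prefixes. By the max-flow
  min-cut theorem, the small jobs therefore fit fractionally on the machines
  of positive capacity. The rounding theorem of~\cite{LST} makes such an
  assignment integral in polynomial time, exceeding each of these capacities
  by at most the largest job length, here $1/3$.
\end{proof}

The difficulty is that $W(P)\leq2|P|$ must hold exactly. We show that some
good plan decomposes into parts that have short descriptions, and inside which
this inequality has room to spare. Put
\[
  F=2K+2w+w^2,\qquad T=wF,\qquad L=4w^2T/\epsilon,\qquad E=w^3T+4wL .
\]
Divide each chain, from the top, into \emph{segments} of $L$ machines; the
last segment may be shorter. A job \emph{reaches} a segment if it is feasible
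on the segment's last machine, and hence on all of it. A \emph{cut} is a union
of prefixes that consist of whole segments. For a cut $I$, let $J(I)$ be the
set of large jobs that reach no segment outside $I$.

For cuts $I\subset I'$, each chain meets $I'\setminus I$ in a run of
consecutive machines. A prefix ending in such a run is \emph{inner} unless it
ends at one of the first $L$ machines of the run or at the last one.

\begin{lemma}\label{lem:structure}
  For a correct budget, there are an $\epsilon$-good plan and cuts
  $\emptyset=I_0\subset I_1\subset\dots\subset I_s$, the last containing all
  machines, such that for every $k$:
  \begin{enumerate}
  \item[\textup{(a)}] the set of jobs planned on $I_k$ differs from $J(I_k)$
    in at most $E$ jobs;
  \item[\textup{(b)}] every inner prefix $P$ of $I_{k-1}\subset I_k$ has
    $W(P)\leq2|P|-2K$.
  \end{enumerate}
\end{lemma}

\begin{proof}
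  Start with the plan given by $\sigma^*$, and let $I_1$ consist of the first
  segment of each chain. The jobs on $I_1$ are never moved; all others are
  \emph{free}. We work in rounds. Each round extends the current cut $I$ to a
  cut $I'$ and moves some free jobs from $I'$ onto $I'\setminus I$. We
  maintain two invariants, which hold for $I_1$:
  \begin{enumerate}
  \item[(I1)] Machines outside $I$ carry the same jobs as in $\sigma^*$. All
    prefixes satisfy $W(P)\leq2|P|$, with equality for those ending outside
    $I$.
  \item[(I2)] On each chain, at most $w^2T$ free jobs planned on $I$ reach a
    segment outside $I$.
  \end{enumerate}

  \emph{The next cut.} Form a digraph on the segments outside $I$. An
  \emph{upward} arc leads from each segment to the one directly above it in
  its chain, if that is outside $I$. A \emph{strong} arc leads from $X$ to $Y$
  if at least $T$ free jobs that are planned on $X$, or above $X$ in its
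  chain, reach $Y$. Let $R$ be a strongly connected component that no arc
  leaves. Adding its segments to $I$ gives a cut $I'$. Call a chain
  \emph{active} if it meets $R$.

  No strong arc leads from the last segment of an active chain in $R$ to the
  first segment of any chain outside $I'$. So the active chains together have
  at most $w^2T$ free jobs on $I'$ that reach a segment outside $I'$. We will
  move jobs only among the active chains, so (I2) will hold for $I'$.

  \emph{A circulation.} Build a network whose nodes are the segments of $R$
  and the free jobs planned on the active chains within $I'$. The
  \emph{origin} of such a job is its segment if this is in $R$, and otherwise
  the first segment of its chain in $R$. An arc of capacity $1$ leads to each
  job from its origin. Arcs of infinite capacity lead from each job to the
  segments of $R$ that it reaches. The upward arcs within $R$ are included
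  with infinite capacity. On each active chain, put a supply of $F$ on the
  first segment in $R$ and a demand of $F$ on the last.

  Consider a node set $Z$ with positive net supply that no infinite arc
  leaves. It contains some but not all segments of $R$. As $R$ is strongly
  connected, an arc of the digraph leads from some $X\in Z$ to some
  $Y\in R\setminus Z$, and this arc must be strong. Its $T$ jobs have their
  origins in $Z$. They are not in $Z$ themselves, because they reach $Y$. So
  the capacity leaving $Z$ is at least $T=wF$, which is at least the net
  supply. Hence an integral flow meets all demands.

  Choose this flow without cycles. It consists of at most $wF$ simple paths,
  so at most $T$ of the jobs it uses have any given origin. Likewise, at most
  $T$ have any given \emph{target}, the segment to which they pass their flow.
  Adding $F$ units on every upward arc gives a circulation, which we decompose
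  into simple cycles of unit flow.

  \emph{Moving jobs.} The \emph{direction} of a job in the circulation is the
  ordered pair of the chains of its origin and its target. For each cycle,
  count its jobs of weight $2$ in each direction modulo $2$. These vectors lie
  in a space of dimension $w^2$, so their sum is the sum of at most $w^2$ of
  them. Delete the corresponding cycles. Every upward arc still carries at
  least $F-w^2$ units, and every direction now has an even number of jobs of
  weight $2$.

  We halve these jobs by the folklore argument for the discrepancy of two
  permutations. In each direction, pair them consecutively in the order of
  their origins, and again in the order of their targets. The union of two
  perfect matchings is bipartite, so we can select exactly one job from every
  pair. Move the selected jobs, and all jobs of weight $1$ in the circulation,
  to the last machines of their targets.

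  Let $P$ end with the last machine of a segment $X$ of $R$. Suppose first
  that every job of the circulation were moved and had weight $1$. By flow
  conservation, $W(P)$ would drop by the flow on the upward arc entering $X$,
  or stay the same if $X$ is the last segment of its chain in $R$. In the
  second case the actual change is also zero, because $P$ separates no pair.
  In the first case, $P$ separates at most one pair of origins in each of $w$
  directions, and likewise for targets. So $W(P)$ drops by at least
  $F-w^2-2w=2K$.

  Jobs arrive only on last machines. Hence, for a prefix ending elsewhere in a
  segment of $R$, the slack $2|P|-W(P)$ is at least the slack at the end of
  the preceding segment. Prefixes within $I$ only lose weight. This proves
  (I1) for $I'$ and (b) for $I\subset I'$. Later rounds only remove jobs from
  $I'$, so (b) persists.

  \emph{Property (a).} When $I_k$ becomes the current cut, the jobs on it that
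  are not in $J(I_k)$ comprise at most $w^3T$ free ones, by (I2), and at most
  $2wL$ others. A job of $J(I_k)$ that is planned outside $I_k$ lies in the
  first segment outside $I_k$ of some chain. By (I1), there are at most $2wL$
  such jobs. Afterwards, no job enters $I_k$, and only jobs outside $J(I_k)$
  leave it. For $I_0$, note that $\sigma^*$ puts all of $J(\emptyset)$ on
  $I_1$.

  \emph{The plan is $\epsilon$-good.} Prefixes within $I_1$ never change. Any
  other prefix $P$ has $|P|>L$ and meets at most $|P|/L$ segments outside
  $I_1$. Each segment receives jobs in only one round, and then at most $T$.
  So $V(P)\leq V^*(P)+T|P|/L\leq\beta(P)+\epsilon|P|$. We have $W(P)=2|P|$
  until the round in which the last machine of $P$ joins the cut. At most
  $T|P|/L$ jobs leave $P$ in that round, and by (I2) at most $w^2T$ leave it
  later. The weight lost is at most $4w^2T|P|/L=\epsilon|P|$.
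\end{proof}

\section{The algorithm}

We search for the cuts of Lemma~\ref{lem:structure} by dynamic programming
and fill the parts between them by linear programming. As in~\cite{Schwarz},
the \emph{configuration tuple} of a set of large jobs lists how many it
contains of each class. It determines their weight and rounded length.

A \emph{state} consists of a cut $I$, a set $S$ of large jobs that differs
from $J(I)$ in at most $E$ jobs, and one configuration tuple for each chain,
describing the jobs on its part of $I$. There are at most $2m$ large jobs,
and hence at most $(2m+1)^{w+E+wK}$ states. For two states with
$I\subsetneq I'$ and $S\subseteq S'$, we look for a \emph{transition} as
follows.
\begin{enumerate}
\item
  Guess the configuration tuples of the prefixes that end in $I'\setminus I$
  and are not inner. There are at most $w(L+1)$ such prefixes, so there are
  polynomially many guesses. The tuples at the ends of $I'$ must be those of
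  the second state, and a chain that does not grow must keep its tuple.
\item
  Solve a linear program for a fractional assignment of $S'\setminus S$ to
  feasible machines of $I'\setminus I$, using the tuples of the first state to
  account for the jobs on $I$. We require that the guessed tuples are met,
  that every prefix ending in $I'\setminus I$ satisfies \eqref{eq:good} with
  $\eta=\epsilon$, and that every inner prefix has $W(P)\leq2|P|-2K$. The
  transition exists if this is feasible for some guess.
\item
  Round each class separately. Its fractional assignment is a flow that leads
  from the jobs to the machines and then down each chain to a common sink. The
  arc below a machine carries the number of new jobs in the prefix ending
  there. By integrality of network flows, there is an integral assignment in
  which each of these numbers is rounded up or down.
\end{enumerate}
The last step does not change the guessed tuples, since they are integral. On
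an inner prefix, it changes $W(P)$ by at most $2K$ and $V(P)$ by at most $K$.
The reserved slack preserves $W(P)\leq2|P|$, and
$2K\leq\epsilon L\leq\epsilon|P|$. So all prefixes ending in $I'\setminus I$
satisfy \eqref{eq:good} with $\eta=2\epsilon$.

The algorithm searches for a path of transitions from the empty state to a
state that contains all machines and all large jobs. The assignments along any
such path combine to a $2\epsilon$-good plan. For a correct budget,
Lemma~\ref{lem:structure} shows that a path exists, and
Lemma~\ref{lem:finish} completes the plan to a schedule of makespan at most
$4/3+9\epsilon$. We try all budgets and keep the best schedule found. For
fixed $w$ and $\epsilon$, this takes polynomial time. Rescaling $\epsilon$
finishes the proof of Theorem~\ref{thm:width}.\qed

\section{Conclusion}

Among the classes defined by one forbidden suborder, the PTAS for trees
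extends to series-parallel hierarchies and, unless $\PP=\NP$, no further. For
every fixed width $w\geq3$, the approximation threshold is $4/3$. Some bound
on the width is needed for this ratio, since blocked homes can express the
arbitrary restrictions used in the $3/2$ lower bound of~\cite{LST}.

We have not determined the threshold for width two, which lies between $8/7$
and $4/3$. We also leave open whether the ratio $4/3$ itself can be attained
for every fixed width, and whether the exponent of the running time can be
made independent of $w$.

\begin{thebibliography}{99}

\bibitem{EL}
L.~Epstein and A.~Levin.
Scheduling with processing set restrictions: PTAS results for several
variants.
\emph{International Journal of Production Economics} 133(2):586--595, 2011.

\bibitem{EIS}
S.~Even, A.~Itai and A.~Shamir.
On the complexity of timetable and multicommodity flow problems.
\emph{SIAM Journal on Computing} 5(4):691--703, 1976.

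\bibitem{HL}
Y.~Huo and J.~Y.-T. Leung.
Fast approximation algorithms for job scheduling with processing set
restrictions.
\emph{Theoretical Computer Science} 411:3947--3955, 2010.

\bibitem{JMS}
K.~Jansen, M.~Maack and R.~Solis-Oba.
Structural parameters for scheduling with assignment restrictions.
arXiv:1701.07242, 2017.

\bibitem{LST}
J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming} 46:259--271, 1990.

\bibitem{MJ}
M.~Maack and K.~Jansen.
Inapproximability results for scheduling with interval and resource
restrictions.
arXiv:1907.03526, 2019.

\bibitem{MPR}
M.~Maack, S.~Pukrop and A.~Rodriguez Rasmussen.
(In-)approximability results for interval, resource restricted, and low rank
scheduling.
arXiv:2203.06171, 2022.

\bibitem{McColl}
W.~F. McColl.
Planar crossovers.
\emph{IEEE Transactions on Computers} C-30(3):223--225, 1981.

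\bibitem{OLL}
J.~Ou, J.~Y.-T. Leung and C.-L. Li.
Scheduling parallel machines with inclusive processing set restrictions.
\emph{Naval Research Logistics} 55(4):328--338, 2008.

\bibitem{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of STOC 1978}, pages 216--226.

\bibitem{Schwarz}
U.~M. Schwarz.
A PTAS for scheduling with tree assignment restrictions.
arXiv:1009.4529, 2010.

\bibitem{VTL}
J.~Valdes, R.~E. Tarjan and E.~L. Lawler.
The recognition of series parallel digraphs.
\emph{SIAM Journal on Computing} 11(2):298--313, 1982.

\end{thebibliography}

\end{document}
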